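\documentclass[aps,prb,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of the GUE Comparison Theorem for Pauli Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum state tomography (QST) estimates a state from finitely many measurements, so its error $\Delta\hat\rho$ is a random Hermitian matrix. The main theorem of Keenan, Goold and Nico-Katz compares Lipschitz statistics of the spectrum of $\Delta\hat\rho$ with those of the Gaussian unitary ensemble (GUE). In this work, we prove the comparison for an arbitrary covariance using only Parseval's identity and the Cauchy--Schwarz and Markov inequalities. A single differentiation handles the two-point and higher spectral measures. The theorem needs one repair: the printed bound is too small by a factor of the dimension, and is false already for two qubits. We prove the repaired bound and show that it is optimal up to an absolute constant. It confirms the GUE prediction for the mean trace distance when Pauli strings are measured separately. For qubit-wise commuting measurements, we show that this prediction fails on a product state.
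\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quantum state tomography (QST) turns measurement records into an estimate $\hat\rho'$ of a $D$-dimensional state $\hat\rho$. The trace distance between the two depends only on the spectrum of the error $\Delta\hat\rho=\hat\rho'-\hat\rho$, which makes random matrix theory a natural tool for its study. The Gaussian unitary ensemble (GUE) and its semicircle law have been used to describe SIC measurements \cite{zhu}, Pauli measurements on the maximally mixed state \cite{knips}, and covariant measurements \cite{akg}. Non-asymptotic error and sample complexity bounds can be found in Refs.~\cite{gkkt,adly}.

In this work, we are concerned with the general comparison between $\Delta\hat\rho$ and the GUE due to Keenan, Goold and Nico-Katz, Theorems 4--6 of Ref.~\cite{kgn}. Their proof, the only one we know, passes through two Wasserstein distances, the optimal matching of eigenvalues, and the Hoffman--Wielandt inequality \cite{hw}, and then treats correlated errors by a change of basis. For the one-point theorem we replace this chain by one application of Cauchy--Schwarz. The two-point theorem takes a few more lines and is also proved from scratch.

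The inequality printed in Ref.~\cite{kgn} is false, because a factor of $D$ is lost in a normalization. We therefore prove it with this factor restored, under the same hypotheses, and show that no proof can improve the restored bound by more than an absolute constant.

The ingredients are classical. The Gaussian coupling and the final Markov step are those of Ref.~\cite{kgn}. Squared eigenvector overlaps appear in the first step of Hoffman and Wielandt's proof \cite{hw}, and our use of them is a trace version of the known Frobenius-norm Lipschitz estimate for matrix functions \cite{kittaneh,wihler}. The variational argument in the two-point case goes back to von Neumann \cite{vn} (see also Ref.~\cite{brockett}).

We fix notation and locate the lost factor in \cref{sec:motivation}, and construct the GUE sample in \cref{sec:gue}. The proof of the comparison opens \cref{sec:likely}, and nothing after \cref{tm:multi} is needed for it. We then examine the two protocols of Ref.~\cite{kgn} in \cref{sec:naive} and \cref{sec:qwc}. In \cref{sec:results} we prove optimality and give two settings in which the printed dimension factor can be kept.

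\section{Motivation}
\label{sec:motivation}

Let $E_1,\dots,E_{D^2}$ be Hermitian $D\times D$ matrices with $\Tr(E_jE_k)=D\delta_{jk}$. The main example is the set of Pauli strings $\{P_j\}$ on $N$ qubits, with $D=2^N$ and $P_1=\mathbb{I}$. For $\vec r\in\mathbb{R}^{D^2}$ put $\mathcal{A}_E(\vec r)=\sum_jr_jE_j$, so that
\begin{equation}\label{eq:parseval}
\|\mathcal{A}_E(\vec r)\|_F^2=D|\vec r|^2 .
\end{equation}
If this matrix has eigenvalues $\lambda_1,\dots,\lambda_D$, its one-point and two-point spectral measures are
\begin{equation}
\mu_r=\frac1D\sum_j\delta_{\lambda_j},\qquad
\mu_r^{(2)}=\frac{1}{D(D-1)}\sum_{j\ne k}\delta_{(\lambda_j,\lambda_k)} .
\end{equation}
More generally, $\mu_r^{(m)}$ is the law of $m$ eigenvalues drawn without replacement. Lipschitz constants on $\mathbb{R}^m$ refer to the Euclidean norm.

Following Ref.~\cite{kgn}, we model the error as $\Delta\hat\rho=\mathcal{A}_E(\vec y)$ with $\vec y\sim\mathcal{N}(0,\Sigma)$. The covariance $\Sigma\neq0$ may be singular and need not be diagonal. Its eigenvalues $v_1,\dots,v_{D^2}$ have mean $\overline v$ and variance $\var[v]$, and we set
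\begin{equation}
b=\frac{D^2\,\var[v]}{\overline v}=\sum_j\frac{(v_j-\overline v)^2}{\overline v}.
\end{equation}

Theorems 4 and 6 of Ref.~\cite{kgn} assert \cref{eq:main} below with $b/(Da)$ on the right-hand side. We call this the \textit{printed bound}. It arises because Eq.~(25) of that paper gives each eigenvalue the weight $1/D^2$, whereas the measure in its Eq.~(23) gives each the weight $1/D$. With the correct weight, the argument there yields $b/a$.

\section{The GUE in an Orthogonal Basis}
\label{sec:gue}

Take $\vec z\sim\mathcal{N}(0,\mathbb{I})$ in $\mathbb{R}^{D^2}$ and set
\begin{equation}\label{eq:coupling}
\vec y=\Sigma^{1/2}\vec z,\qquad \vec g=\sqrt{\overline v}\,\vec z .
\end{equation}
If a sample of $\vec y$ is given first, we obtain $\vec z$ by inverting $\Sigma^{1/2}$ on its range and drawing the component in $\ker\Sigma$ independently.

By \cref{eq:parseval}, the matrix $H=\mathcal{A}_E(\vec g)$ has density proportional to $\exp[-\Tr(H^2)/(2D\overline v)]$, which is the definition of the GUE. Its Wigner radius is $R=2D\sqrt{\overline v}$. Since $R$ sets the size of the eigenvalues, agreement with the GUE \textit{at leading order} means a difference $o(R)$ for 1-Lipschitz test functions.

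\section{Reconstruction Error as a Perturbed Sample of the GUE}
\label{sec:likely}

Our first theorem is the repaired form of Theorems 4 and 6 of Ref.~\cite{kgn}.

\begin{theorem}\label{tm:main}
Let $\vec y$ and $\vec g$ be as in \cref{eq:coupling}. For every non-constant Lipschitz function $f:\mathbb{R}\to\mathbb{R}$ and every $a>0$,
\begin{equation}\label{eq:main}
\mathbb{P}\left[\left|\int f\dd\mu_y-\int f\dd\mu_g\right|^2\ge a\|f\|_{\mathrm{Lip}}^2\right]\le\frac ba=\frac{D^2}{a\overline v}\var[v].
\end{equation}
\end{theorem}

\textit{Proof.} Scale $f$ so that $\|f\|_{\mathrm{Lip}}=1$. Let $A=\mathcal{A}_E(\vec y)$ and $B=\mathcal{A}_E(\vec g)$ have orthonormal eigenbases $A\phi_j=\alpha_j\phi_j$ and $B\psi_k=\beta_k\psi_k$. Every row and every column of the array $p_{jk}=|\langle\phi_j|\psi_k\rangle|^2/D$ sums to $1/D$. Hence, by Cauchy--Schwarz and \cref{eq:parseval},
\begin{equation}\label{eq:key}
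\begin{split}
\left|\int f\dd\mu_y-\int f\dd\mu_g\right|^2
&=\Big|\sum_{jk}p_{jk}\,[f(\alpha_j)-f(\beta_k)]\Big|^2
\le\sum_{jk}p_{jk}(\alpha_j-\beta_k)^2\\
&=\frac1D\sum_{jk}\big|\langle\phi_j|(A-B)|\psi_k\rangle\big|^2=|\vec y-\vec g|^2 .
\end{split}
\end{equation}
By \cref{eq:coupling}, the right-hand side has mean
\begin{equation}\label{eq:cost}
\E|\vec y-\vec g|^2=\sum_j\big(\sqrt{v_j}-\sqrt{\overline v}\big)^2
=\sum_j\frac{(v_j-\overline v)^2}{(\sqrt{v_j}+\sqrt{\overline v})^2}\le b ,
\end{equation}
and Markov's inequality gives \cref{eq:main}. \qed

The array $p_{jk}$ is the outcome distribution when $A$ and then $B$ are measured on the maximally mixed state. It already has the two spectral measures as marginals, so there is no need to look for an optimal matching.

The case $m=2$ of the next theorem is Theorem 5 of Ref.~\cite{kgn}, stated for probability measures and with the factor of two exact at every $D$.

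\begin{theorem}\label{tm:multi}
For $1\le m\le D$, \cref{eq:main} holds for the measures $\mu_y^{(m)},\mu_g^{(m)}$ and non-constant Lipschitz $f:\mathbb{R}^m\to\mathbb{R}$, with right-hand side $mb/a$.
\end{theorem}

\textit{Proof.} Keep $A$ and $B$ as above, and take $\|f\|_{\mathrm{Lip}}=1$. By compactness, some unitary conjugate $B'$ of $B$ minimizes $\|A-B'\|_F$, or equivalently maximizes $\Tr(AB')$. The commutator $K=[A,B']$ is anti-Hermitian, so $e^{tK}$ is unitary and
\begin{equation}
0=\frac{\mathrm{d}}{\mathrm{d}t}\Tr\big(Ae^{tK}B'e^{-tK}\big)\Big|_{t=0}=-\Tr(K^2)=\|K\|_F^2 .
\end{equation}
Thus $A$ and $B'$ have a common eigenbasis. Labelling the eigenvalues by this basis gives $\sum_j(\alpha_j-\beta_j)^2=\|A-B'\|_F^2\le D|\vec y-\vec g|^2$. Now draw $m$ labels without replacement and use them for both spectra. Each label is uniformly distributed, so Cauchy--Schwarz gives
\begin{equation}
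\left|\int f\dd\mu_y^{(m)}-\int f\dd\mu_g^{(m)}\right|^2\le\frac mD\sum_j(\alpha_j-\beta_j)^2\le m|\vec y-\vec g|^2 .
\end{equation}
Apply \cref{eq:cost} and Markov's inequality. \qed

The two-point measure in Eq.~(35) of Ref.~\cite{kgn} is ours divided by $D(D+1)$. With that normalization, Theorem 5 there follows from \cref{tm:multi} exactly as printed.

This completes the proof of the comparison. It shows that a GUE sample can replace $\Delta\hat\rho$ at leading order whenever $b=o(R^2)$. The printed bound would have required only $b/D=o(R^2)$, which we call the \textit{printed criterion}. From now on we work in the Pauli basis and write $c_j=\Tr(\hat\rho P_j)$.

\subsection{Na\"ive Tomographic Protocol}
\label{sec:naive}

If each Pauli string is measured separately on $S$ copies, then $\Sigma$ is diagonal with $v_j=v_*(1-c_j^2)$, where $v_*=1/(SD^2)$.

\begin{theorem}\label{tm:naive}
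For the na\"ive protocol and every state $\hat\rho$,
\begin{equation}
b\le\frac{\Tr(\hat\rho^2)}{SD},\qquad R^2=\frac4S\left(1-\frac{\Tr(\hat\rho^2)}{D}\right),\qquad \frac{b}{R^2}\le\frac1{4(D-1)} .
\end{equation}
\end{theorem}

\textit{Proof.} The identity $\sum_jc_j^2=D\,\Tr(\hat\rho^2)$ gives $\overline v=v_*[1-\Tr(\hat\rho^2)/D]$, and hence $R^2$. Since $v_j^2\le v_*v_j$, we have $\var[v]\le\overline v(v_*-\overline v)$, so $b\le D^2(v_*-\overline v)=\Tr(\hat\rho^2)/(SD)$. The last claim follows from $\Tr(\hat\rho^2)\le1$. \qed

The repair therefore does not affect the leading-order comparison for this protocol. The semicircle law \cite{mehta} gives $\E\int|\lambda|\dd\mu_g=[4/(3\pi)+o(1)]R$ as $D\to\infty$. Taking $f(\lambda)=|\lambda|$ in \cref{eq:key} and using \cref{eq:cost}, we recover the formula of Ref.~\cite{kgn}, uniformly in $\hat\rho$ and $S$:
\begin{equation}\label{eq:mean}
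\E\|\Delta\hat\rho\|_{\Tr}=D\,\E\int|\lambda|\dd\mu_y=[1+o(1)]\frac{8D}{3\pi\sqrt S}.
\end{equation}

\subsection{QWC Tomographic Protocol}
\label{sec:qwc}

The qubit-wise commuting (QWC) protocol measures each setting $Q\in\{X,Y,Z\}^N$ on $S$ copies, for $n=S3^N$ shots in total. A string $P_j$ of weight $w_j$ is estimated from all $n3^{-w_j}$ compatible shots. We take $\Sigma$ to be the exact covariance of the resulting coefficients. Reference~\cite{kgn} concludes that for every state the mean trace distance takes the GUE value $4DR/(3\pi)\sim\frac{8}{3\pi}\sqrt{10^N/n}$ at leading order. This conclusion cannot be recovered by any proof.

\begin{theorem}\label{tm:qwc}
For the QWC protocol on $\hat\rho=|0\rangle\langle0|^{\otimes N}$,
\begin{equation}
R^2=\frac4n\left[\left(\frac52\right)^N-1\right],\qquad \frac bD\le\frac{2^N}{n},\qquad
\E\|\Delta\hat\rho\|_{\Tr}\le\frac{(\sqrt2+\sqrt3)^N}{\sqrt n}.
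\end{equation}
Hence the printed criterion holds, and yet $\E\|\Delta\hat\rho\|_{\Tr}=o(DR)$, because $\sqrt2+\sqrt3<\sqrt{10}$.
\end{theorem}

\textit{Proof.} We have $\Sigma_{jj}=3^{w_j}(1-c_j^2)/(nD^2)$, where $c_j=1$ on $\{\mathbb{I},Z\}^{\otimes N}$ and $c_j=0$ otherwise. Thus $R^2=4\,\Tr\Sigma=4(10^N-4^N)/(n4^N)$.

As in Ref.~\cite{gkkt}, assign to a shot with setting $Q$ and outcomes $o_i=\pm1$ the matrix $M=\bigotimes_i(\mathbb{I}+3o_iQ_i)/2$. Expanding the product shows that $\hat\rho'$ is the average of these $n$ independent matrices. In a uniformly chosen shot the pairs $(Q_i,o_i)$ are independent, with $o_i=1$ if $Q_i=Z$ and $o_i$ a fair sign otherwise. The coefficients of one factor of $M$ in the basis $(\mathbb{I},X,Y,Z)$ therefore have second-moment matrix
\begin{equation}
T=\frac14\begin{pmatrix}1&0&0&1\\0&3&0&0\\0&0&3&0\\1&0&0&3\end{pmatrix}.
\end{equation}
Covariance matrices are dominated by second-moment matrices, so $\Sigma\preceq T^{\otimes N}/n$. The row sums of $T$ are at most one, so $\|T\|\le1$ and $b/D\le D\max_jv_j\le D/n$.

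The square of one factor of $M$ is $(5\mathbb{I}+3o_iQ_i)/2$, with average $(5\mathbb{I}+Z)/2=\mathrm{diag}(3,2)$. Independence of the shots gives
\begin{equation}
\E[\Delta\hat\rho^2]=\frac1{n^2}\sum_{\text{shots}}\big(\E[M^2]-\E[M]^2\big)\preceq\frac1n\,\mathrm{diag}(3,2)^{\otimes N}.
\end{equation}
The left-hand side depends only on $\Sigma$, so this holds for the true error and for its Gaussian model alike. Summing over computational basis states and using Jensen's inequality,
\begin{equation}
\E\|\Delta\hat\rho\|_{\Tr}\le\sum_x\langle x|\E[\Delta\hat\rho^2]|x\rangle^{1/2}\le\frac{(\sqrt3+\sqrt2)^N}{\sqrt n},
\end{equation}
as claimed. \qed

This upper bound first drops below the GUE value at $N=33$, far beyond the sizes simulated in Ref.~\cite{kgn}. Knips \textit{et al.} \cite{knips} had already remarked that eigenstates of a measurement basis distort the semicircle. The theorem concerns a single state, and is consistent with the worst-case sample complexity bounds of Ref.~\cite{adly}.

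\section{Results}
\label{sec:results}

We now show that \cref{tm:main} has the best possible dependence on $D$, and then prove two restricted forms of the printed claims.

\subsection{Optimality of the Dimension Factor}

\begin{theorem}\label{tm:sharp}
Consider the na\"ive protocol with $\hat\rho=\mathbb{I}/D$ and $N\ge2$, and take $f(\lambda)=\lambda$ and $a=\overline v$. For every coupling of $\vec y$ with $\vec g\sim\mathcal{N}(0,\overline v\mathbb{I})$, the probability in \cref{eq:main} exceeds $b/(4a)$. In particular, the printed bound fails.
\end{theorem}

\textit{Proof.} Here $v_1=0$ and all other $v_j$ equal $v_*$, so $\overline v=(1-D^{-2})v_*$ and $b=v_*$. The error is traceless, so $\int f\dd\mu_y=0$, whereas $\int f\dd\mu_g=g_1\sim\mathcal{N}(0,\overline v)$. Whatever the coupling, the probability in question is $\mathbb{P}[g_1^2\ge\overline v]>0.31$. On the other hand, $D\geq4$ gives $b/(Da)\le b/(4a)\le4/15<0.27$. \qed

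Choosing a GUE of another variance $u$ does not rescue the printed bound. The same test at $a=u$ would force $u\le4b/D$, so that $\E\int|\lambda|\dd\mu_g\le D\sqrt u\le2\sqrt{Db}$. Integrating the printed tail for $f(\lambda)=|\lambda|$ would then give $\E\int|\lambda|\dd\mu_y\le2\sqrt{Db}+2\sqrt{b/D}=\mathcal{O}(1/\sqrt{SD})$. This contradicts \cref{eq:mean} for large $D$.

\subsection{Large Thresholds and Independent Coefficients}

The printed bound is valid far enough into the tail, for every basis and covariance.

\begin{theorem}
If $b>0$, the probability in \cref{eq:main} is at most $\sqrt2\,e^{-a/(4b)}$. In particular, it is at most $b/(Da)$ whenever $a\ge8b\ln(5D)$.
\end{theorem}

\textit{Proof.} In an eigenbasis of $\Sigma$, the variable $|\vec y-\vec g|^2/b$ is a weighted sum of squared standard Gaussians, with total weight at most one by \cref{eq:cost}. Convexity gives $\E\,e^{|\vec y-\vec g|^2/(4b)}\le\E\,e^{z_1^2/4}=\sqrt2$. The first claim follows from \cref{eq:key} and Markov's inequality. For the second, put $t=a/b$, multiply the inequalities $e^{-t/8}\le8/(et)$ and $e^{-t/8}\le1/(5D)$, and note that $8\sqrt2<5e$. \qed

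The printed criterion is valid when the Pauli coefficients are independent. We use the moment method, which Ref.~\cite{knips} applied to one such case, the QWC protocol on the maximally mixed state.

\begin{theorem}\label{tm:independent}
Suppose that $\Sigma$ is diagonal in the Pauli basis and $b/D=o(R^2)$ as $N\to\infty$. Then $\E|\int f\dd\mu_y-\int f\dd\mu_g|=o(R)$, uniformly over 1-Lipschitz $f$.
\end{theorem}

\textit{Proof.} Rescale so that $\sum_jv_j=1$. Then $R=2$ and $\kappa:=D\sum_jv_j^2=(b+1)/D\to0$. Write $P_jP_k=\epsilon_{jk}P_kP_j$. The sign matrix $\epsilon$ is the $N$th tensor power of a $4\times4$ Hadamard matrix, so $\|\epsilon\|=D$. The odd moments of $\E\mu_y$ vanish, and Wick's formula gives
\begin{equation}
\E\int\lambda^{2m}\dd\mu_y=\sum_\pi\ \sum_{j_1,\dots,j_m}v_{j_1}\cdots v_{j_m}\prod_{\substack{r<s\\ \text{pairs $r,s$ of $\pi$ cross}}}\epsilon_{j_rj_s},
\end{equation}
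where $\pi$ runs over the pairings of $\{1,\dots,2m\}$. A non-crossing pairing contributes one. If pairs $r$ and $s$ cross, fix the other indices. The sum over $j_r,j_s$ then has the form $\vec u^{\top}\epsilon\,\vec u'$ with $|u_j|=|u_j'|=v_j$, so its modulus is at most $\kappa$. The weights of the other indices sum to one, so the whole pairing contributes at most $\kappa$ in modulus.

The even moments thus tend to the Catalan numbers, and $\E\mu_y$ converges weakly to the semicircle law. Since the second moments are bounded, the convergence is uniform over 1-Lipschitz test functions. The deterministic inequality \cref{eq:key} says that $\vec r\mapsto\int f\dd\mu_r$ is 1-Lipschitz. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, by the Gaussian Poincar\'e inequality \cite{blm}. Hence $\var[\int f\dd\mu_y]\le\max_jv_j\le\sqrt\kappa\to0$. The same argument applies to $\vec g$, with $\kappa=1/D$, and the triangle inequality finishes the proof. \qed

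\subsection{Other Directions}

The QWC error follows the GUE prediction for the maximally mixed state \cite{knips} and departs from it for $|0\rangle^{\otimes N}$. It would be useful to classify the states in between. We make no claim about the formula for $\var[\|\Delta\hat\rho\|_{\Tr}]$ in Ref.~\cite{kgn}, which concerns fluctuations finer than leading order, or about its treatment of rephysicalization.

\section{Conclusions}

In this work, we have reduced the one-point GUE comparison of Ref.~\cite{kgn} to two displayed lines, \cref{eq:key} and \cref{eq:cost}, and proved all multi-point versions with one differentiation. The bound $D^2\var[v]/(a\overline v)$ holds for every covariance and is optimal up to an absolute constant. It confirms the predicted mean error of the na\"ive protocol. The smaller printed bound is false in general, as is the state-independent prediction for the QWC protocol that was drawn from it.

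\begin{thebibliography}{99}

\bibitem{zhu} H. Zhu and B.-G. Englert, Quantum state tomography with joint SIC POMs and product SIC POMs, arXiv:1105.4561; Phys. Rev. A \textbf{84}, 022327 (2011).

\bibitem{knips} L. Knips, C. Schwemmer, N. Klein, J. Reuter, G. T\'oth, and H. Weinfurter, How long does it take to obtain a physical density matrix?, arXiv:1512.06866 (2015).

\bibitem{akg} A. Acharya, T. Kypraios, and M. Gu\c{t}\u{a}, A comparative study of estimation methods in quantum tomography, arXiv:1901.07991 (2019).

\bibitem{gkkt} M. Gu\c{t}\u{a}, J. Kahn, R. Kueng, and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A \textbf{53}, 204001 (2020).

\bibitem{adly} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, Pauli measurements are not optimal for single-copy tomography, arXiv:2502.18170 (2025); Pauli measurements are near-optimal for single-qubit tomography, arXiv:2507.22001 (2025).

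\bibitem{kgn} N. Keenan, J. Goold, and A. Nico-Katz, A random matrix theory of Pauli tomography, arXiv:2506.12010 (2025).

\bibitem{hw} A. J. Hoffman and H. W. Wielandt, The variation of the spectrum of a normal matrix, Duke Math. J. \textbf{20}, 37 (1953).

\bibitem{kittaneh} F. Kittaneh, On Lipschitz functions of normal operators, Proc. Amer. Math. Soc. \textbf{94}, 416 (1985).

\bibitem{wihler} T. P. Wihler, On the H\"older continuity of matrix functions for normal matrices, J. Inequal. Pure Appl. Math. \textbf{10}(4), Art. 91 (2009).

\bibitem{vn} J. von Neumann, Some matrix-inequalities and metrization of matric-space, Tomsk Univ. Rev. \textbf{1}, 286 (1937).

\bibitem{brockett} R. W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl. \textbf{146}, 79 (1991).

\bibitem{mehta} M. L. Mehta, \textit{Random Matrices}, 3rd ed. (Elsevier, 2004).

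\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \textit{Concentration Inequalities} (Oxford University Press, 2013), Chap. 3.

\end{thebibliography}

\end{document}
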